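# Exact Conditions and Optimal Learning Time for Distributed Multitask Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In multitask social learning, $K$ agents observe data governed by $C$ out of $H$ hypotheses, and each agent seeks the true states of all agents. Khammassi, Matta, and Sayed gave sufficient conditions for almost-sure learning, with $C$ known and messages of size exponential in $K$. We replace their conditions by a necessary and sufficient one. We then give a strategy with messages of size $O(KH)$ that learns every learnable state, with probability $1-\delta$, within $O\big(D+[\log(K/\delta)+C\log(eH/C)]/\Delta\big)$ steps. Here $D$ is the network diameter and $\Delta$ is the identifiability margin. If no cluster consists of a single agent, the same bound is achieved without knowing $C$. For $C\ge2$ and $K\ge H\ge32C$, the bound is minimax optimal up to an absolute constant on every strongly connected graph. The earlier algorithm can need order $K/\Delta$ steps.**

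***Index Terms*—multitask decision-making, social learning, identifiability, minimax learning time.**

## I. Introduction and Motivation

In social learning, networked agents combine private data with their neighbors' messages in order to identify an unknown hypothesis. The classical theory treats a single truth shared by all agents [1]–[3]. In multitask decision-making, the agents instead fall into clusters with different truths. The approach of [4] relies on clusters that match the communities of the graph. The approach of [5] requires neighbors in different clusters to have disjoint sets of indistinguishable hypotheses.

The closest work to ours is that of Khammassi, Matta, and Sayed [6], who run social learning over the vector of all agents' states. Their Theorem 1 gives almost-sure learning under three requirements. The number of clusters must be known. Every cluster must contain an agent that can identify its state alone. Finally, every agent must distinguish its state from those of the other clusters. The theorem gives no learning time, and the beliefs have exponentially many entries.

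Recent work on a single truth shows that strategies should be compared through their decision errors rather than the decay rates of their beliefs [7]. It also determines the asymptotic loss relative to the centralized maximum a posteriori (MAP) rule [8]. Those results fix the model and let time grow. They do not say how long learning takes when the number of global states is exponential in the network size.

We strengthen the theorem of [6] as follows. Theorem 1 characterizes the learnable states. Theorem 2 learns all of them, with short messages and a number of observations per agent that is logarithmic in the network size. It also removes the need to know the number of clusters, both for every state covered by [6] and for every learnable state without single-agent clusters. Theorem 3 gives a matching lower bound. Theorem 4 shows that the algorithm of [6] can need time linear in the network size.

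Several tools are borrowed. The interpolation between hitting sets and matchings behind Theorem 1 comes from work on the NValue constraint [9]. Our strategy uses split likelihood ratios, as in [10], and a selection rule of Lepski's type [11]. The lower bound uses Gallager's codes [12] and a consistency gadget of the kind found in set-cover reductions [13]. Theorem 4 exploits the known bias of classification likelihoods [14].

## II. Problem Formulation

Let $\Theta$ be a set of $H$ hypotheses. For a state $s=(s_1,\dots,s_K)\in\Theta^K$, let $\mathrm{Set}(s)$ be its set of entries and let $c(s)=|\mathrm{Set}(s)|$. The true state $s^\star$ belongs to
$$\mathcal S_C=\{s\in\Theta^K: c(s)=C\},\qquad 1\le C<H.$$
We write $T=\mathrm{Set}(s^\star)$. Agents with the same true hypothesis form a cluster, and an agent is *solitary* if it is alone in its cluster.

At each time $i\ge1$, agent $k$ observes $x_{k,i}$ with density $L_k(\cdot|s^\star_k)$ and then sends one message to its neighbors. It knows only its own likelihoods. The graph is that of a left-stochastic matrix $A=[a_{\ell k}]$, and its diameter is $D$. The algorithm of [6] is
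$$\mu_{k,i}(s)\propto\prod_{\ell=1}^K\big[L_\ell(x_{\ell,i}|s_\ell)\,\mu_{\ell,i-1}(s)\big]^{a_{\ell k}},\qquad s\in\mathcal S_C,\tag{1}$$
with the convention $0^0=1$.

Our strategy uses one half of the data to propose candidate states and the other half to compare them. Like (1), it assumes that the agents know $K$ and their own labels.

*Local step.* For $n=1,2,4,\dots$, agent $\ell$ forms at time $2n$ a labeled record containing, for all $\theta\in\Theta$,
$$u_{\ell,n}(\theta)=\prod_{t=1}^{n}L_\ell(x_{\ell,t}|\theta),\qquad v_{\ell,n}(\theta)=\prod_{t=n+1}^{2n}L_\ell(x_{\ell,t}|\theta).$$

*Relay step.* Each agent forwards each record once, at the first opportunity. A message thus holds at most one record per agent, that is, at most $2KH$ likelihood values. All records of index $n$ reach all agents by time $2n+D$. Each agent works with the largest $n$ for which it holds all $K$ records. It sets $u_n(s)=\prod_\ell u_{\ell,n}(s_\ell)$ and $v_n(s)=\prod_\ell v_{\ell,n}(s_\ell)$.

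*Screening step, $C$ known.* For each $U\subseteq\Theta$ with $|U|=C$, select one maximizer of $u_n(s)$ subject to $\mathrm{Set}(s)=U$. This is an assignment problem. Call the set of selected states $\mathcal L_C$, and put $\widehat C=C$.

*Screening step, $C$ unknown.* For each nonempty $U\subseteq\Theta$, select the state whose $\ell$-th entry maximizes $u_{\ell,n}$ over $U$, for every $\ell$. Let $\mathcal L_c$ be the set of states selected with $|U|\le c$. Given $\delta\in(0,1)$, define for $1\le c\le H$
$$M_c=\max_{s\in\mathcal L_c}v_n(s),\qquad X_c=\Big(\frac{eH}{c}\Big)^c,\qquad g_c=\frac{KX_c^3}{\delta}.$$
Let $\widehat C$ be the smallest $c$ such that
$$M_{c'}\le g_{c'}^2M_c\quad\text{for all }c'>c.\tag{2}$$

*Belief step.* In both versions, the belief of agent $k$ at time $i$ is
$$\nu_{k,i}(s)\propto v_n(s)\,\mathbb 1[s\in\mathcal L_{\widehat C}].\tag{3}$$

Ties in screening are broken by a fixed rule, and the belief is arbitrary when (3) is undefined. In both versions $|\mathcal L_c|\le\sum_{j\le c}\binom Hj\le X_c$. We will also use $X_c\ge\max\{eH,e^c\}$.

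## III. Main Results

We keep the standing assumptions of [6].

**Assumption 1 (Network)** *The matrix $A$ is primitive. Hence the graph is strongly connected, and $[A^m]_{\ell k}$ tends to a limit $\pi_\ell>0$ as $m\to\infty$.* ■

**Assumption 2 (Observations)** *The observations are independent across agents and over time.* ■

**Assumption 3 (Initialization)** *The initial beliefs in (1) are positive on $\mathcal S_C$.* ■

We measure information by the Bhattacharyya distances
$$B_k(\theta)=-\log\int\sqrt{L_k(x|\theta)L_k(x|s_k^\star)}\,dx,\qquad B(s)=\sum_{k=1}^KB_k(s_k),$$
and define two margins:
$$\Delta=\min_{s\ne s^\star,\ c(s)=C}B(s),\qquad \Delta_{\le}=\min_{s\ne s^\star,\ c(s)\le C}B(s).$$

The set $\Theta_k=\{\theta:B_k(\theta)=0\}$ consists of the hypotheses that agent $k$ cannot distinguish from its own. The agent is *ambiguous* if $|\Theta_k|>1$. A *cover* is a subset of $\Theta$ that meets every $\Theta_k$. Consider the following conditions.

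- **(Min)** $\Theta_k\cap T=\{s_k^\star\}$ for every $k$, and $T$ is the only cover with at most $C$ elements.
- **(Max)** Every ambiguous agent $k$ is solitary and has $\Theta_k\subseteq T$. Moreover, the directed graph on the ambiguous agents, with an arc $k\to\ell$ when $k\ne\ell$ and $s_\ell^\star\in\Theta_k$, has no directed cycle.

**Theorem 1 (Exact condition for truth learning)** *Under Assumptions 1–3, the following are equivalent:*

*(a) $\mu_{k,i}(s^\star)\to1$ almost surely for every $k$;*

*(b) $\Delta>0$;*

*(c) (Min) or (Max) holds.*

*If they fail, another state in $\mathcal S_C$ generates the same data distribution as $s^\star$, so no strategy learns both. Furthermore, (Min) is equivalent to $\Delta_\le>0$, and $\Delta_\le=\Delta$ if no agent is solitary.*

*Proof:* Let $\mathcal E=\prod_k\Theta_k=\{s:B(s)=0\}$ and $\mathcal E'=\mathcal E\setminus\{s^\star\}$.

*Step 1: (a) is equivalent to (b).* This is the usual global identifiability criterion [1], which we verify without assuming finite divergences. Iterating (1) gives
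$$\frac{\mu_{k,i}(s)}{\mu_{k,i}(s^\star)}=\prod_\ell\left[\frac{\mu_{\ell,0}(s)}{\mu_{\ell,0}(s^\star)}\right]^{[A^i]_{\ell k}}\cdot\prod_\ell\prod_{t=1}^i\left[\frac{L_\ell(x_{\ell,t}|s_\ell)}{L_\ell(x_{\ell,t}|s^\star_\ell)}\right]^{[A^{i-t+1}]_{\ell k}}.\tag{4}$$
The first factor stays between two positive constants.

If $s\notin\mathcal E$, choose $\ell$ with $\rho=e^{-B_\ell(s_\ell)}<1$. By independence and Jensen's inequality, the square root of the second factor has mean at most $\rho^{\sum_{m=1}^i[A^m]_{\ell k}}$. This is summable in $i$, so (4) tends to zero almost surely. If $s\in\mathcal E$, the second factor equals 1 almost surely, and $s$ generates the same data distribution as $s^\star$. Thus (a) holds exactly when $\mathcal E'\cap\mathcal S_C=\emptyset$, which is (b).

*Step 2: a dichotomy.* Call two states adjacent if they differ in one entry. If $\mathcal E'$ is nonempty, it is connected. To see this, fix $z\in\mathcal E'$ with $z_k\ne s_k^\star$ for every ambiguous $k$. Starting from any $s\in\mathcal E'$, overwrite the entries by those of $z$, one at a time. An entry that differs from $s^\star$ continues to differ, so the path stays in $\mathcal E'$.

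The function $c(\cdot)$ changes by at most one between adjacent states. Hence (b) holds exactly when either $c>C$ throughout $\mathcal E'$ or $c<C$ throughout $\mathcal E'$.

*Step 3: the first alternative.* This alternative says that $\Delta_\le>0$. Under (Min), any $s\in\mathcal E$ with $c(s)\le C$ has $\mathrm{Set}(s)=T$, because $\mathrm{Set}(s)$ is a cover. It follows that $s=s^\star$.

Conversely, suppose that (Min) fails. If some $\Theta_k\cap T$ has a second element, moving agent $k$ to it gives a state in $\mathcal E'$ with $c\le C$. If $U\ne T$ is a cover with $|U|\le C$, choosing $s_k\in U\cap\Theta_k$ for all $k$ gives such a state, since $T\not\subseteq U$.

*Step 4: the second alternative.* Suppose that $c<C$ on $\mathcal E'$. Moving an ambiguous agent that is not solitary does not decrease $c$. Neither does moving an agent outside $T$, nor rotating hypotheses along a directed cycle. Hence (Max) holds.

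Conversely, under (Max), a state $s\in\mathcal E$ with $c(s)\ge C$ has $\mathrm{Set}(s)=T$. The true hypotheses of the ambiguous agents are distinct, and no unambiguous agent can take them. The ambiguous agents therefore permute these hypotheses, and acyclicity forces $s=s^\star$.

*Step 5: the margins.* Suppose that no agent is solitary, and let $s\ne s^\star$ have $c(s)\le C$. Pass from $s^\star$ to $s$ by changing the differing entries one at a time. After the first change $c\ge C$, and at the end $c\le C$. Some state $s'\ne s^\star$ on this path therefore lies in $\mathcal S_C$, and $B(s')\le B(s)$. So $\Delta\le\Delta_\le$, and the reverse inequality is immediate. ■

The conditions of [6] are a special case of (Min). They give $\Theta_k\cap T=\{s_k^\star\}$ for every $k$. They also make each element of $T$ the only member of some $\Theta_k$, which forces every cover to contain $T$.

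We now turn to the learning time. Define
$$J=\log\frac K\delta+C\log\frac{eH}{C}.$$

**Theorem 2 (Learning time)** *Let Assumptions 1–2 hold and let $\delta\in(0,1)$. Let $\Lambda$ be a positive real number, with $\Lambda\le\Delta$ for the version with $C$ known and $\Lambda\le\Delta_\le$ for the version with $C$ unknown. Then $\nu_{k,i}(s^\star)\to1$ almost surely for every $k$. Moreover, with probability at least $1-\delta$,*
$$\nu_{k,i}(s^\star)\ge1-e^{-(i-D)\Lambda/4}>\tfrac12\qquad\text{for all }k\text{ and all }i\ge D+2+\frac{36J}{\Lambda}.\tag{5}$$

*Proof:* Put $R_n(s)=v_n(s)/v_n(s^\star)$. For each fixed state $s$,
$$\mathbb E R_n(s)\le1,\qquad \mathbb E\sqrt{R_n(s)}=e^{-nB(s)}.\tag{6}$$
The same relations hold for $u_n$, so Markov's inequality gives
$$\mathbb P[u_n(s)\ge u_n(s^\star)]\le e^{-nB(s)}.\tag{7}$$
The lists $\mathcal L_c$ of index $n$ depend only on the observations up to time $n$. They are therefore independent of $R_n$.

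*Step 1: screening retains the truth.* We show that
$$\mathbb P[s^\star\notin\mathcal L_C]\le K10^Ce^{-n\Lambda}.\tag{8}$$
When $C$ is unknown, moving one agent to another element of $T$ gives a state with $c\le C$, and hence with $B\ge\Lambda$. There are $K(C-1)$ such states. By (7), the state selected for $U=T$ differs from $s^\star$ with probability at most $K(C-1)e^{-n\Lambda}$.

Now let $C$ be known, and let $s\ne s^\star$ have $\mathrm{Set}(s)=T$. Call agent $k$ *changed* if $s_k\ne s_k^\star$. For each changed solitary agent $\ell$, choose an agent $p(\ell)$ with $s_{p(\ell)}=s_\ell^\star$. Then $p(\ell)$ is a changed agent other than $\ell$, and $p$ is injective. The arcs $p(\ell)\to\ell$ therefore split the changed agents into cycles of solitary agents and paths in which exactly the first agent is not solitary. A path may be a single agent.

Apply to $s^\star$ only the changes of one such component, and call the resulting state *elementary*. It still uses exactly the hypotheses in $T$, because each solitary agent that moves is replaced and at most one other agent moves. Hence it has $B\ge\Lambda$. The ratio $u_n(s)/u_n(s^\star)$ is the product of the ratios of these elementary states. So if $s^\star\notin\mathcal L_C$, some elementary state $s'$ has $u_n(s')\ge u_n(s^\star)$.

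We count the elementary states with $r\Lambda\le B<(r+1)\Lambda$, for an integer $r\ge1$. Each is specified by an agent $k_0$, a possibly empty sequence of distinct solitary agents $k_1,\dots,k_m$, and a hypothesis $\theta\in T$. Here $k_j$ takes the true hypothesis of $k_{j+1}$ for $0\le j<m$, and $k_m$ takes $\theta$.

Give the arc $k\to\ell$ between distinct solitary agents the length $B_k(s_\ell^\star)$. Every directed cycle has length at least $\Lambda$, since rotating hypotheses along it gives another state in $\mathcal S_C$. Consequently, a path of length less than $\Lambda/2$ is determined by its vertex set. Indeed, two different orderings would visit some pair of vertices in opposite orders. This would give a closed walk, and hence a cycle, of length less than $\Lambda$.

Cut the path $k_1,\dots,k_m$ greedily into segments of length less than $\Lambda/2$. Every segment but the last, together with the arc that follows it, has length at least $\Lambda/2$. The whole path has length less than $(r+1)\Lambda$, so there are at most $2r+2$ segments. The path is thus determined by labeling each of the at most $C$ solitary agents with its segment number or as absent.

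The count is therefore at most $KC(2r+3)^C\le KC\,5^{rC}$. By (7),
$$\mathbb P[s^\star\notin\mathcal L_C]\le KC\sum_{r\ge1}\big(5^Ce^{-n\Lambda}\big)^r.$$
If $5^Ce^{-n\Lambda}\le1/2$, this gives (8), because $2C\le2^C$. Otherwise the right side of (8) exceeds 1.

*Step 2: the other candidates are rejected.* Let $Q_n=\sum_{s\in\mathcal L_C\setminus\{s^\star\}}R_n(s)$. Every state in this sum has $B(s)\ge\Lambda$. Conditioning on the list and using (6) gives $\mathbb E\sqrt{Q_n}\le X_Ce^{-n\Lambda}$.

Let $\mathcal A_n$ be the event that $s^\star\notin\mathcal L_C$ or $Q_n>e^{-n\Lambda}$. By (8), Markov's inequality, and $X_C\ge e^C$,
$$\mathbb P[\mathcal A_n]\le(K10^C+X_C)e^{-n\Lambda/2}\le KX_C^3e^{-n\Lambda/2}=\delta g_Ce^{-n\Lambda/2}.$$
Call an index $n$ *large* if $n\Lambda\ge9J$. Since $\log g_C\le3J$, large indices satisfy $e^{-n\Lambda}\le g_C^{-3}$. They are distinct multiples of the smallest one, and $g_C>16$. Therefore
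$$\sum_{n\text{ large}}\mathbb P[\mathcal A_n]\le\delta g_C\sum_{m\ge1}g_C^{-3m/2}\le2\delta g_C^{-1/2}\le\frac\delta2.\tag{9}$$

*Step 3: larger models do not overfit.* This step is needed only when $C$ is unknown. Let $\phi(x)=xe^{-x}$, with $\phi(\infty)=0$. For a fixed $s$, with $x=nB(s)$, and for $g\ge8$, we claim that
$$\mathbb P[R_n(s)>g^2]\le\phi(x)/g.\tag{10}$$
For $x\ge1$, apply Markov's inequality to $\sqrt{R_n(s)}$. For $x<1$, (6) gives $\mathbb E(\sqrt{R_n(s)}-1)^2\le2x$. The probability is then at most $2x/(g-1)^2\le x/(eg)\le\phi(x)/g$.

The function $\phi$ is subadditive. Hence, for every $s$,
$$\phi(nB(s))\le\Phi_n:=\sum_{k=1}^K\sum_{\theta\in\Theta}\phi(nB_k(\theta)).$$
Also $\phi(x)\le2\int_{x/2}^xe^{-y}dy$, and these intervals do not overlap as $x$ doubles. Summing over $n=1,2,4,\dots$ gives $\sum_n\Phi_n\le2KH$.

Let $\mathcal B_n$ be the event that $R_n(s)>g_c^2$ for some $c$ and some $s\in\mathcal L_c$. Conditioning on the lists, and using (10) and $X_c\ge eH$, we obtain
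$$\sum_n\mathbb P[\mathcal B_n]\le2KH\sum_{c=1}^H\frac{X_c}{g_c}=2H\delta\sum_{c=1}^HX_c^{-2}\le\frac{2\delta}{e^2}<\frac\delta2.\tag{11}$$

*Step 4: conclusion.* Let $n$ be large, and suppose that neither $\mathcal A_n$ nor $\mathcal B_n$ occurs. (Take $\mathcal B_n$ empty when $C$ is known.) If $C$ is unknown, then $M_{c'}\le g_{c'}^2v_n(s^\star)\le g_{c'}^2M_C$ for all $c'$, so $c=C$ satisfies (2). For $c<C$ we have $\mathcal L_c\subseteq\mathcal L_C\setminus\{s^\star\}$, so
$$M_c\le Q_nv_n(s^\star)\le g_C^{-3}M_C.$$
Since $M_C>0$ almost surely, (2) fails for this $c$ with $c'=C$.

Thus $\widehat C=C$ in both versions, and (3) gives $s^\star$ the mass $1/(1+Q_n)\ge1-e^{-n\Lambda}$. At any time $i\ge D+2$, every agent uses an index $n>(i-D)/4$. So (9) and (11) prove (5). Together with the Borel–Cantelli lemma, they also give almost-sure convergence. ■

Neither version needs to know a margin. By Theorem 1, the first version learns every learnable state. The second learns every state satisfying (Min), and it has the same guarantee as the first when no agent is solitary. We next show that the order of the time in (5) cannot be improved.

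**Theorem 3 (Matching lower bound)** *There is an absolute constant $\kappa>0$ with the following property. Let $C\ge2$, $K\ge H\ge32C$, $0<\delta\le1/8$ and $\Lambda>0$, and fix any strongly connected graph. There exist Gaussian likelihoods and a family $\mathcal F\subseteq\mathcal S_C$ of states, each with $\Delta\ge\Delta_\le\ge\Lambda$, for which the following holds. If a strategy lets each agent identify the global state at time $i$ with probability at least $1-\delta$ under every state in $\mathcal F$, then*
$$i\ge\kappa\,(D+J/\Lambda).$$
*The strategy may know $C$, $\mathcal F$ and all likelihoods, and may use messages of any size.*

*Proof:* It suffices to bound $i$ below by a constant multiple of each of $D$, $\log(K/\delta)/\Lambda$ and $C\log(eH/C)/\Lambda$, and then to use the model that corresponds to the largest of these terms.

We use Gaussians on $\mathbb R^H$ with identity covariance, and write $\mathbf e_\theta$ for the standard basis vectors. Two means at Euclidean distance $d$ give Bhattacharyya distance $d^2/8$ and Kullback–Leibler divergence $d^2/2$. Suppose that $\mathcal F$ contains $N\ge4$ states with pairwise Bhattacharyya distances at most $\beta$. Then
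$$i\beta\ge\tfrac3{32}\log N,\qquad i\beta\ge\tfrac16\log(1/\delta).\tag{12}$$
The first bound follows from Fano's inequality [15], which gives $(1-\delta)\log N\le4i\beta+\log2$. For the second, take two of the states and consider the event that a given agent decides for the first. Applying Cauchy–Schwarz on this event and on its complement gives $e^{-i\beta}\le2\sqrt\delta\le\delta^{1/6}$.

*First model.* Every agent has mean $2\sqrt\Lambda\,\mathbf e_\theta$ under $\theta$, and $\mathcal F=\mathcal S_C$. The distance between two states is $\Lambda$ times the number of entries in which they differ, so all margins are at least $\Lambda$.

Take a state with a cluster of size $K-C+1$, and move one member of that cluster to a fixed second cluster. This gives $K-C+1\ge\sqrt K\ge8$ states with $\beta=2\Lambda$. So (12) yields the term $\log(K/\delta)/\Lambda$.

Next, let the distance from agent $\ell$ to agent $k$ be $D$, and take two states in $\mathcal S_C$ that differ only at $\ell$. Before time $D$, the decision of agent $k$ has the same distribution under both. Hence $i\ge D$.

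*Second model.* Gallager [12, Ch. 2] proved that there are constants $\alpha>0$ and $m_0$ with the following property. For every multiple $m\ge m_0$ of 3, there is a binary $m\times2m$ parity-check matrix, with three ones per column and six per row, whose nonzero codewords have weight at least $2\alpha m$.

If $C<m_0+3$, then $C\log(eH/C)\le2(m_0+3)\log K$, and the first model suffices. Otherwise, set
$$m=3\lfloor C/3\rfloor,\qquad b=\lfloor\log_{32}(H/C)\rfloor\ge1.$$
Let $\mathcal W$ be the set of binary $b\times2m$ arrays whose rows are codewords. Then $|\mathcal W|\ge2^{mb}$.

Choose disjoint blocks $V_1,\dots,V_C\subseteq\Theta$ as follows. For $j\le m$, the block $V_j$ is a copy of the set of binary arrays with $b$ rows of even weight, whose columns are indexed by the six positions in check $j$. For $j>m$, it is a singleton. The blocks fit in $\Theta$ because $|V_j|\le32^b\le H/C$.

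We attach a set $F_k\subseteq\Theta$ to each agent.

- For each $j$, one *block agent* has $F_k=V_j$.
- For each array position $(r,p)$, let $j_1,j_2,j_3$ be the checks containing column $p$, and put $j_4=j_1$. For $h=1,2,3$, one *link agent* has
$$F_k=\{\theta\in V_{j_h}:\theta(r,p)=1\}\cup\{\theta\in V_{j_{h+1}}:\theta(r,p)=0\}.$$

This uses $C+6mb\le32^bC\le K$ agents. The remaining agents are copies of a link agent. Under $\theta\notin F_k$, agent $k$ has mean $\sqrt{8\Lambda}\,\mathbf e_\theta$. Under $\theta\in F_k$, a link agent has mean $0$ and a block agent has mean $2\sqrt{\Lambda/(\alpha m)}\,\mathbf e_\theta$.

For $w\in\mathcal W$, let $U_w$ consist of the restrictions of $w$ to the $m$ checks, together with the elements of the singleton blocks. It meets every $F_k$ in exactly one element, which we call $s_k^w$. Put $\mathcal F=\{s^w:w\in\mathcal W\}\subseteq\mathcal S_C$.

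Distinct arrays in $\mathcal W$ differ in at least $2\alpha m$ columns, and hence on at least $\alpha m$ checks. Each such check contributes $\Lambda/(\alpha m)$ to the distance between the corresponding states, and the link agents contribute nothing. All pairwise distances in $\mathcal F$ therefore lie in $[\Lambda,\Lambda/\alpha]$.

To verify the margin, let $s$ satisfy $c(s)\le C$ and lie at distance less than $\Lambda$ from $s^w$. Then $s_k\in F_k$ for every $k$. The block agents force $\mathrm{Set}(s)$ to consist of exactly one element $\theta_j$ from each $V_j$. The link agents force
$$\theta_{j_1}(r,p)\ge\theta_{j_2}(r,p)\ge\theta_{j_3}(r,p)\ge\theta_{j_1}(r,p).$$
Thus $\theta_1,\dots,\theta_m$ are restrictions of a single array $w'$, whose rows satisfy all the checks. It follows that $s=s^{w'}\in\mathcal F$, and the distance bound gives $w'=w$. So each state in $\mathcal F$ has $\Delta_\le\ge\Lambda$.

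Finally, $m\ge C/2$ and $b\log2\ge\frac1{20}\log(eH/C)$, so $\log|\mathcal F|\ge\frac1{40}C\log(eH/C)$. Applying (12) with $\beta=\Lambda/\alpha$ gives the last term. ■

The algorithm of [6] does not attain this order, even on a complete graph.

**Theorem 4 (Slowness of belief pooling)** *Let $H=3$, $C=2$, $K>144$, $a_{\ell k}=1/K$ and $\Lambda>0$. For every common positive initial belief $\mu_0$, there are a state $s^\star$ and scalar Gaussian likelihoods with $\Delta=\Delta_\le=\Lambda$ such that, for each $k$ and each $1\le i\le K/(256\Lambda)$,*
$$\mathbb P[s^\star\text{ maximizes }\mu_{k,i}]\le144/K.$$
*The same holds for the centralized posterior with prior $\mu_0$.*

*Proof:* Let $s^\star$ minimize $\mu_0$, and let $\theta_0$ be the hypothesis outside $T$. All variances are 1. An agent in a cluster of size $q$ has mean $0$ under its true hypothesis, $\sqrt{8\Lambda}$ under the other element of $T$, and $\sqrt{8\Lambda/q}$ under $\theta_0$.

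A state $s\ne s^\star$ with $c(s)\le2$ either moves some agent to the other element of $T$ or moves an entire cluster to $\theta_0$. In both cases $B(s)\ge\Lambda$. Moving exactly one cluster to $\theta_0$ gives equality, so $\Delta=\Delta_\le=\Lambda$.

Choose a cluster of size $N\ge K/2$, and define a data-dependent state $s\in\mathcal S_2$ as follows. The other cluster moves to $\theta_0$. One fixed member of the chosen cluster keeps its true hypothesis. Each remaining member takes whichever of its true hypothesis and $\theta_0$ has the higher likelihood up to time $i$.

Put $y=\sqrt{8\Lambda i/N}\le1/4$. The log-likelihood ratio of $s$ to $s^\star$ equals $yY$, where
$$Y=\sum_{j=1}^{N-1}(Z_j-y/2)^++\sqrt N\,Z_0-Ny/2$$
and the $Z_j$ are independent standard normal variables. We have $\mathbb E(Z_j-y/2)^+\ge(2\pi)^{-1/2}-y/4>1/3$. Hence $\mathbb EY\ge(N-1)/3-N/8\ge N/6$, while $\operatorname{Var}Y\le2N$. Chebyshev's inequality gives $\mathbb P[Y\le0]\le72/N\le144/K$.

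When $Y>0$, the state $s$ has a higher likelihood than $s^\star$ and no less initial mass. It therefore has a higher posterior. It also has a higher belief, by (4) with all exponents equal to $1/K$. ■

On these instances, Theorem 2 gives a learning time of $O(1+\log(K/\delta)/\Lambda)$ without knowledge of $C$. This does not contradict the optimality of the MAP rule, which concerns the error averaged over the prior. Theorem 2 protects each state according to its own margin.

## IV. Illustrative Examples

*No agent can learn alone.* Let $\Theta=\{1,\dots,5\}$ and $s^\star=(2,2,4,4)$, with the sets in Table I.

TABLE I: Indistinguishable hypotheses.

| Agent $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\Theta_k$ | $\{1,2\}$ | $\{2,3\}$ | $\{3,4\}$ | $\{4,5\}$ |

Every agent is ambiguous, so the theorem of [6] does not apply. A cover with at most two elements must take one from $\{1,2\}$ and one from $\{4,5\}$. It then omits 3, and so it equals $\{2,4\}$. Thus (Min) holds, and all agents learn $s^\star$ without knowing $C$.

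*Solitary agents can make knowledge of $C$ necessary.* Let $\Theta=\{1,2,3\}$ and $K=2$. Agent 1 distinguishes all hypotheses, while agent 2 confuses only 1 and 2. The state $(1,1)$ satisfies (Min) with $C=1$, and the state $(1,2)$ satisfies (Max) with $C=2$. Each is learnable when $C$ is given. They generate the same data distribution, so no strategy learns both when $C$ is withheld.

*Testing learnability is coNP-hard.* It is NP-complete to decide whether some set of at most $C$ elements meets each of $m\ge2$ given nonempty sets $F_1,\dots,F_m$ [16]. Add new hypotheses $t_1,\dots,t_C$. For each pair $(j,r)$, create an agent with true hypothesis $t_j$ and indistinguishable set $\{t_j\}\cup F_r$.

No agent is solitary, and the first part of (Min) holds. A cover $U\ne T$ with $|U|\le C$ omits some $t_j$, so it meets every $F_r$. Conversely, a set meeting every $F_r$ is a cover different from $T$. Learning therefore fails exactly when the hitting set exists. Unless $\mathrm P=\mathrm{NP}$, no condition that can be checked in polynomial time, such as that of [6], is both necessary and sufficient.

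*Communication and computation.* For $K=100$, $H=6$ and $C=3$, a belief in (1) has $20(3^{100}-3\cdot2^{100}+3)\approx10^{49}$ entries. Our strategy sends at most 1200 likelihood values per message. It compares 20 candidates when $C$ is known, and at most 63 when it is not. In general, its computation is polynomial in $K$ but can be exponential in $H$.
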